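# A Short Proof of the Error Bounds for Extrapolated Regularization of Generalized Inverses

Claude

*Autonomous unpublished manuscript*

The error bounds of Groetsch and King for Richardson extrapolation of Tihonov's method are derived from a recursion for the error and the Cauchy–Schwarz inequality. The proof uses no formula for the extrapolation coefficients, no partial fractions and no spectral theory. It gives their uniform bound for operators with closed range and, under their smoothness conditions on the data, their pointwise bounds for operators with arbitrary range, with constants no larger than theirs. The same argument applies to densely defined closed operators.

## 1. Introduction

Let $T:H_1\to H_2$ be a linear operator between Hilbert spaces, both real or both complex. Until Section 4, $T$ is bounded. Write $R(T)$ and $N(T)$ for its range and nullspace, $Q$ for the orthogonal projection onto $\overline{R(T)}$, and $A=T^*T$.

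For $b\in\mathscr D(T^\dagger)=R(T)+R(T)^\perp$, the vector $u=T^\dagger b$ is the solution of $Tx=Qb$ of least norm. Equivalently, it is the only solution in $N(T)^\perp=\overline{R(T^*)}$. It satisfies $Au=T^*b$.

Tihonov's approximation $u(t)$, for $t>0$, minimizes $\|Tx-b\|^2+t\|x\|^2$ and is given by $u(t)=(A+tI)^{-1}T^*b$. Its error $e(t)=u-u(t)$ therefore satisfies

$$(A+tI)\,e(t)=tu. \tag{1.1}$$

Throughout, $\beta_0,\dots,\beta_k$ are distinct numbers in $(0,\beta]$. Thus $\beta_i=\gamma_i\beta$ with distinct $\gamma_i\in(0,1]$. The Richardson coefficients are defined as the unique solution of the Vandermonde system

$$\sum_{i=0}^k a_i^{(k)}=1,\qquad \sum_{i=0}^k a_i^{(k)}\beta_i^{\,j}=0\quad(1\le j\le k). \tag{1.2}$$

The $k$th extrapolate and its error are

$$S_kb=\sum_{i=0}^k a_i^{(k)}u(\beta_i),\qquad e_k=u-S_kb=\sum_{i=0}^k a_i^{(k)}e(\beta_i).$$

For $0\le j<k$, the error $e_j$ is formed in the same way from $\beta_0,\dots,\beta_j$. We also put $e_{-1}=u$.

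The main result of Groetsch and King [2] has two parts. If $T\neq0$ has closed range, then [2, Theorem 2.2]

$$\|T^\dagger-S_k\|\le\|T^\dagger\|\,\beta^{k+1}\prod_{i=0}^k\gamma_i\bigl(\|T^\dagger\|^{-2}+\gamma_i\beta\bigr)^{-1}. \tag{1.3}$$

If the range is arbitrary and $C_k=\sum_i|a_i^{(k)}|\ge1$, then [2, Theorems 3.2 and 3.3]

$$\|e_k\|\le C_k\beta^{k-1/2}\|z\|\qquad\text{when } Qb=(TT^*)^kz,\ k\ge1, \tag{1.4}$$

$$\|e_k\|\le C_k\beta^{k}\|w\|\qquad\text{when } Qb=TA^kw. \tag{1.5}$$

They prove (1.3) by Cramer's rule, Vandermonde determinants, a polynomial identity and a spectral approximation theorem. They prove (1.4) and (1.5) separately, by asymptotic expansions in $H_2$ and in $H_1$.

The shortest route known to us from later work goes through iterated regularization [5, 7] and has four steps.

1. Solve (1.2) by Lagrange's formula.
2. Identify the solution with the partial fraction coefficients of $\prod_i\beta_i/(x+\beta_i)$. This shows that extrapolation coincides with nonstationary iterated regularization.
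3. Reduce the operator estimates to scalar ones by spectral theory.
4. Bound the scalar functions on the spectrum.

The closest work here is that of Hämarik, Palm and Raus [3, 4] on extrapolation, and that of Hanke and Groetsch [5] on the iteration. Hegde, Cockayne and Oates [6] recently obtained the order $\beta^{k+1}$ for positive definite matrices from interpolation theory, but their bound carries an extra Lebesgue factor. Sprung and Hohage [9] avoid spectral theory for the stationary iteration, by a much longer argument that allows noise and more general smoothness conditions.

The proof below needs none of the four steps. Summing (1.1) against the unsolved conditions (1.2) gives a recursion for $e_k$. One inner product with this recursion proves (1.3), and two more give (1.4) and (1.5).

The contribution is this shortened argument. We do not claim the resulting formulas or rates as new. The product formula (3.1) occurs in scalar form in [2, (2.3)–(2.4)]. We attribute its interpretation as an iteration to [3] from memory, and have not been able to compare the proof given there with Lemma 2.1. Removing one node at a time is the idea of the Aitken–Neville scheme. Inner products with (1.1) are already used in [2], the inequalities of Lemma 3.1 are standard, and estimating one factor at a time is familiar for the stationary iteration (see e.g. [1, Section 3.4]). No result from these papers is used in the proofs.

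## 2. Operators with Closed Range

The following lemma requires no assumption on the range.

**Lemma 2.1.** *If $b\in\mathscr D(T^\dagger)$ and $k\ge0$, then*

$$(A+\beta_kI)\,e_k=\beta_k\,e_{k-1}. \tag{2.1}$$

*Proof.* For $k=0$ this is (1.1). Let $k\ge1$. By (1.1),

$$(A+\beta_kI)\,e(\beta_i)=\beta_iu+(\beta_k-\beta_i)\,e(\beta_i).$$

Multiply by $a_i^{(k)}$ and sum over $i$. The terms in $u$ cancel by (1.2), leaving

$$(A+\beta_kI)\,e_k=\beta_k\sum_{i=0}^{k-1}c_i\,e(\beta_i),\qquad c_i=a_i^{(k)}\Bigl(1-\frac{\beta_i}{\beta_k}\Bigr).$$

For $0\le j\le k-1$ we have

$$\sum_{i=0}^{k-1}c_i\beta_i^{\,j}=\sum_{i=0}^{k}a_i^{(k)}\beta_i^{\,j}-\frac1{\beta_k}\sum_{i=0}^{k}a_i^{(k)}\beta_i^{\,j+1},$$

and the last sum is zero. Hence the $c_i$ satisfy (1.2) with $k-1$ in place of $k$, so $c_i=a_i^{(k-1)}$. ∎

**Theorem 2.1.** *Suppose $T\ne0$ has closed range, and put*

$$\rho_k=\prod_{i=0}^k\frac{\beta_i}{\|T^\dagger\|^{-2}+\beta_i}.$$

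*Then for every $b\in H_2$,*

$$\|T^\dagger b-S_kb\|\le\rho_k\|T^\dagger b\|. \tag{2.2}$$

*Consequently $\|T^\dagger-S_k\|\le\rho_k\|T^\dagger\|$, and $S_k\to T^\dagger$ in operator norm as $\beta\to0$.*

*Proof.* Since $e_{-1}\in N(T)^\perp$ and $e_j-e_{j-1}\in R(T^*)$ by (2.1), every $e_j$ lies in $N(T)^\perp$. Thus $e_j=T^\dagger Te_j$, and $\|e_j\|\le\|T^\dagger\|\,\|Te_j\|$. Taking the inner product of (2.1), at index $j$, with $e_j$ gives

$$\bigl(\|T^\dagger\|^{-2}+\beta_j\bigr)\|e_j\|^2\le\|Te_j\|^2+\beta_j\|e_j\|^2=\beta_j\langle e_{j-1},e_j\rangle\le\beta_j\|e_{j-1}\|\,\|e_j\|.$$

So $\|e_j\|\le\beta_j(\|T^\dagger\|^{-2}+\beta_j)^{-1}\|e_{j-1}\|$ for $0\le j\le k$, and (2.2) follows. ∎

With $\beta_i=\gamma_i\beta$, the operator norm bound is exactly (1.3). Inequality (2.2) is the relative error bound of [2, Theorem 2.3] without its factor $\|T\|\,\|T^\dagger\|\ge1$.

## 3. Operators with Arbitrary Range

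Put $E(t)=t(A+tI)^{-1}$ and $E_i=E(\beta_i)$. Lemma 2.1 says that

$$e_k=E_k\cdots E_1E_0\,u, \tag{3.1}$$

so it is enough to estimate a single factor.

**Lemma 3.1.** *For $t>0$, $x\in H_1$ and $z\in H_2$,*

$$\|E(t)x\|\le\|x\|,\qquad\|AE(t)x\|\le t\|x\|,\qquad\|E(t)T^*z\|\le\tfrac12t^{1/2}\|z\|.$$

*Proof.* Let $y=E(t)x$, so that $Ay+ty=tx$. Taking squared norms gives

$$\|Ay\|^2+2t\|Ty\|^2+t^2\|y\|^2=t^2\|x\|^2,$$

which contains the first two inequalities. If $x=T^*z$, the inner product of the same equation with $y$ gives

$$t\|y\|^2=t\langle z,Ty\rangle-\|Ty\|^2\le t\|z\|\,\|Ty\|-\|Ty\|^2\le\tfrac14t^2\|z\|^2.\qquad∎$$

**Theorem 3.1.** *Let $b\in\mathscr D(T^\dagger)$ and $k\ge0$.*

(a) *If $Qb=TA^mw$ for an integer $0\le m\le k+1$, then $\|e_k\|\le\beta^m\|w\|$.*

(b) *If $Qb=(TT^*)^mz$ for an integer $1\le m\le k+1$, then $\|e_k\|\le\frac12\beta^{m-1/2}\|z\|$.*

(c) *With no further assumption on $b$, $e_k\to0$ as $\beta\to0$.*

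*Proof.* The $E_i$ commute with one another and with $A$. If $u=A^nx$ with $0\le n\le k+1$, then (3.1) becomes

$$e_k=(AE_0)\cdots(AE_{n-1})\;E_k\cdots E_n\,x, \tag{3.2}$$

where an empty product is $I$. By Lemma 3.1, $\|AE_i\|\le\beta$ and $\|E_i\|\le1$. Recall also that a solution of $Tx=Qb$ lying in $R(T^*)$ must equal $u$.

(a) If $m\ge1$, then $u=A^mw$, and we apply (3.2) with $n=m$ and $x=w$. If $m=0$, then $\|e_k\|\le\|u\|\le\|w\|$.

(b) Here $u=A^{m-1}T^*z$. By (3.2) and Lemma 3.1,

$$\|e_k\|\le\beta^{m-1}\|E_{m-1}T^*z\|\le\tfrac12\beta^{m-1/2}\|z\|.$$

(c) For every $z$, (3.1) and Lemma 3.1 give

$$\|e_k\|\le\|E_0u\|\le\|u-T^*z\|+\tfrac12\beta^{1/2}\|z\|.$$

Let $\beta\to0$, and then use $u\in\overline{R(T^*)}$. ∎

Taking $m=k$ in (b) and (a) proves (1.4) and (1.5), with $C_k$ replaced by $\frac12$ and $1$ respectively. The case $k=0$, $m=1$ of (b) contains [2, Theorem 3.1].

## 4. Unbounded Operators

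Now let $T$ be closed and densely defined, as in [2, Section 4]. Products of operators have their natural domains. The definition of $T^\dagger$ is unchanged, and we still have $N(T)^\perp=\overline{R(T^*)}$ and $R(T)^\perp=N(T^*)$.

Von Neumann's theorem [8, Section 118] states that, for such a $T$, the operator $I+T^*T$ maps $\mathscr D(T^*T)$ bijectively onto $H_1$ and has a bounded inverse. Applied to $t^{-1/2}T$, it shows that $E(t)$ is a bounded operator on $H_1$ with range $\mathscr D(A)$.

Since $T^*b$ need not exist, we take $u(t)$ to be the minimizer of $f(x)=\|Tx-b\|^2+t\|x\|^2$ over $\mathscr D(T)$. The next lemma shows that (1.1) survives.

**Lemma 4.1.** *If $b\in\mathscr D(T^\dagger)$ and $t>0$, then $v=u-E(t)u$ is the unique minimizer of $f$. It equals $T^*(TT^*+tI)^{-1}b$, and it equals $(A+tI)^{-1}T^*b$ when $b\in\mathscr D(T^*)$.*

*Proof.* The residual $r=b-Tv=(b-Qb)+TE(t)u$ belongs to $\mathscr D(T^*)$, and $T^*r=AE(t)u=tv$. For $h\in\mathscr D(T)$ the cross terms in $f(v+h)$ therefore cancel, and

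$$f(v+h)=f(v)+\|Th\|^2+t\|h\|^2.$$

This proves the first assertion. The equations $r=b-Tv$ and $T^*r=tv$ give $(TT^*+tI)r=tb$, and they give $(A+tI)v=T^*b$ when $b\in\mathscr D(T^*)$. The two formulas follow. ∎

**Theorem 4.1.** *Theorems 2.1 and 3.1 remain true, with their other hypotheses unchanged, when $T$ is closed and densely defined.*

*Proof.* By Lemma 4.1, $e(t)=E(t)u$ lies in $\mathscr D(A)$ and satisfies (1.1). The proofs of Lemma 2.1, Theorem 2.1 and Lemma 3.1 apply $A$ only to vectors $y\in\mathscr D(A)$, and for these $\langle Ay,y\rangle=\|Ty\|^2$. In Theorem 2.1, $T^\dagger$ is bounded by the closed graph theorem. In Lemma 3.1 and in the proof of Theorem 3.1(c), take $z\in\mathscr D(T^*)$.

It remains to justify (3.2). The $E_i$ commute, being multiples of resolvents of one operator. They therefore commute with the bounded operators $AE_j=\beta_j(I-E_j)$. Also $E_jAx=AE_jx$ for $x\in\mathscr D(A)$. Using these facts successively for $j=0,\dots,n-1$ turns (3.1) into (3.2) whenever $u=A^nx$ with $x\in\mathscr D(A^n)$. ∎

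## 5. Numerical Illustration

The example of [2, Section 5] shows that Theorem 2.1 is sharp. There $T$ is the $6\times4$ matrix with rows $p,\ q,\ p-q,\ q-p,\ -q,\ -p$, where

$$p=(-1,0,1,2),\qquad q=(-1,1,0,-1).$$

The matrix $A$ has rank $2$ and trace $40$, and $Av=6v$ for the column vector $v=(-3,2,1,0)^{\mathsf T}$. Its nonzero eigenvalues are therefore $6$ and $34$, so $\|T^\dagger\|^{-2}=6$.

For $b=Tv$ we have $u=v$ and $\|u\|=\|T^\dagger\|\,\|b\|$, while (3.1) gives $e_k=\rho_kv$. Both bounds of Theorem 2.1 are thus attained. With $\beta_i=2^{-i}/10$ the values are as follows.

| $k$ | $1/\rho_k$ | $\Vert T^\dagger-S_k\Vert$ (rounded) |
|---|---|---|
| 0 | $61$ | $6.7\times10^{-3}$ |
| 1 | $61\cdot121$ | $5.5\times10^{-5}$ |
| 2 | $61\cdot121\cdot241$ | $2.3\times10^{-7}$ |
| 3 | $61\cdot121\cdot241\cdot481$ | $4.8\times10^{-10}$ |

The matrix printed in [2] for one extrapolation has a larger error than this, and appears to be the unextrapolated approximation with $t=0.05$. The upper left entry of $(A+tI)^{-1}T^*$ is $-\frac67(6+t)^{-1}-\frac17(34+t)^{-1}$, which at $t=0.05$ gives the printed value $-0.1458720$. The extrapolated entry is $-0.14704$ to five places.
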